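# Permutation Randomization and Domain Covering: A Counterexample and an Elementary Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zidan, Jahin, Bao and Liu state that if the coordinates of a gradient-based optimizer are randomly permuted, then closed cubes around its outputs eventually cover the whole domain. They argue from the Heine–Borel and Vitali theorems. We ask: *what does this covering statement actually require?* It cannot be proved at its stated strength. With cubes contained in the domain, as in the original proof, all three of its parts fail in every dimension and for every number of iterations. We then identify the missing hypothesis. When the coordinates range over a compact interval and the Lipschitz constant is fixed, covering at each prescribed radius holds in all large dimensions if and only if the largest gap between the initial coordinates tends to zero. The proof is a short count that uses no covering theorem, measure theory or case distinction. In particular, the original conclusion holds for all but an exponentially small fraction of initial points. It holds after one step and regardless of the permutations, and it does not imply progress toward the global optimum.

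## 1 Introduction

Many objectives in machine learning are Lipschitz but neither smooth nor convex, and randomization is known to help on this class. Randomized first-order methods find Goldstein stationary points at a dimension-free rate [1]. Jordan et al. showed that deterministic methods cannot do so [2], and Kornowski recently proved that they need exponentially many queries in the dimension [3].

Reaching a global optimum is a stronger demand. Stephens and Baritompa showed that a method with only local information must sample densely to succeed on every objective of a rich class [4]. Solis and Wets proved convergence of random search when no set of positive measure is avoided forever [5].

Zhang et al. [6] study a cheaper form of randomization, which permutes the coordinates of the iterate. Their main result, Theorem 4.3, asserts that cubes around the permuted coordinates cover the domain once the dimension and the number of iterations are large. We know of no other proof of this assertion and of no earlier correction. **We do not prove it at its stated strength, because it is false unless the cubes may be so large that it is vacuous.** We prove its conclusion under an added hypothesis and show that this hypothesis is necessary.

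Our tools are standard. Placing the optimum in an unvisited region is the classical device used in [4], and our counting step is Chebyshev's inequality. The idea that high-dimensional parameters retain features of their initialization appears in lazy training [7] and in the work of Yang et al. on permutation-equivariant learning rules [8]. Our proofs rely on no result from these papers or from [6].

*Our Contributions*:

1. **Failure of the Unrestricted Statement (Theorem 3.1).** A single family of objectives refutes all three parts of Theorem 4.3 of [6], for every choice of permutations.

2. **An Exact Covering Criterion (Lemma 4.1 and Theorem 4.2).** Covering holds precisely when the initial coordinates become dense. One count replaces both covering theorems and all three cases, and no exceptional set is needed.

3. **Covering from a Random Initial Point (Corollary 4.3).** Under uniform initialization, the probability that covering fails is exponentially small in the dimension.

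The counting argument appears in Section 4. Appendices A and B contain the remaining proofs.

## 2 Preliminaries

We study

$$\min_{x\in I^D} f(x), \tag{1}$$

where $D\ge2$, $I$ is a compact interval of length $\ell>0$, and $f:\mathbb R^D\to\mathbb R$ is $L$-Lipschitz in the Euclidean norm $\|\cdot\|$. As in [6], the set $I$ contains the individual coordinates, so a "cube" around a coordinate is an interval. That paper allows any closed set $I$, and a counterexample on an interval refutes this more general statement too.

At a point where $f$ is not differentiable, "gradient" means any Clarke subgradient. Every gradient thus has norm at most $L$, and it vanishes wherever $f$ is locally constant.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\mathcal G$ | A gradient-based optimizer |
| $x_0\in I^D$ | The initial point |
| $x_1$ | The result of the first step, before permuting |
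| $\hat x_{i,t}$ | Coordinate $i$ of the output at iteration $t$ |
| $T$ | The number of iterations |
| $B(u,\delta)$ | The closed cube $[u-\delta,u+\delta]$ |
| $\mathbf 1$ | The vector $(1,\dots,1)$ |

**Assumption 2.1.** The optimizer $\mathcal G$ has two properties.

(a) There is a constant $\rho$, which may depend on $L$ but not on $D$, $f$ or $x_0$, such that $\|x_1-x_0\|\le\rho$.

(b) As long as all gradients received are zero, $\mathcal G$ queries only its current point and takes zero steps.

The three optimizers named in Definition 2.2 of [6] satisfy this assumption for each fixed step size $\alpha$, with momentum kept in buffers initialized at zero. Let $g$ be the first gradient. Gradient descent and Nesterov's method first move by $-\alpha g$, so $\rho=\alpha L$ works. ADAM [9], with parameter $\epsilon>0$, first moves coordinate $i$ by $-\alpha g_i/(|g_i|+\epsilon)$, so $\rho=\alpha L/\epsilon$ works. Zero gradients keep all buffers and steps at zero, which gives (b).

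**Definition 2.1** (*Permuted Run*). Each iteration applies one step of $\mathcal G$ and then a permutation of the coordinates, possibly the identity. The result is the output $\hat x_t$. The permutation may affect only the output, as in Definition 2.5 of [6], or it may also replace the optimizer's current point, as in Algorithm 1 of [6]. Our results hold under both conventions.

**Definition 2.2** (*Covered Set*). For a run and radii $\delta_{i,t}>0$, let

$$U_T=\bigcup_{t=1}^T\bigcup_{i=1}^D B(\hat x_{i,t},\delta_{i,t}). \tag{2}$$

**Definition 2.3** (*Largest Gap*). For $x\in I^D$, let $\gamma(x)$ be the greatest length of an open subinterval of $I$ that contains no coordinate of $x$.

## 3 The Limitation of the Original Covering Statement

Theorem 4.3 of [6] concerns an arbitrary Lipschitz nonsmooth nonconvex objective, optimizer and initial point. For sufficiently large $D$ and $T$, it asserts the following.

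1) If, for each $i$, the cubes $B(\hat x_{i,t},\delta_{i,t})$ at different times meet pairwise, then $I\subseteq U_T$.

2) If, for each $i$, they are pairwise disjoint, then $I\setminus U_T$ is countable.

3) In the mixed case, the cubes around the coordinates of the global optimum are still covered.

The statement does not specify the radii. If they may be chosen without restriction, the conclusion has a one-line proof: since [6] assumes $\hat x_{1,1}\in I$, the choice $\delta_{1,1}=\ell$ gives $I\subseteq U_T$. That reading holds for every sequence in $I^D$ and says nothing about optimization.

The proof in [6] instead takes every cube to lie inside $I$; see its Eqs. (B7) and (B10). The next theorem refutes that reading, even if the radii are chosen after the run. It also refutes the reading in which small radii are prescribed in advance.

**Theorem 3.1** (Failure of Covering for Every Choice of Permutations). *Let $I=[-2,8]$, $D\ge2$, and*

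$$f(x)=\frac1D\sum_{i=1}^D\min\{x_i^2,\ |x_i-6|-1\}. \tag{3}$$

*This function is $6$-Lipschitz, nonsmooth and nonconvex, and its unique global minimizer is $6\cdot\mathbf 1$. Run gradient descent with step size $\alpha\in(0,1)$ from any $x_0\in[-1,1]^D$, with any permutations.*

*1) If all radii are at most $3$, and in particular if all cubes lie in $I$, then $U_T\cap(4,8]=\emptyset$ for every $T$. Thus $U_T$ misses the whole cube $B(6,1)$ of the global optimum.*

*2) For $x_0=\mathbf 1$ and every $T\ge2$, each of the overlapping, disjoint and mixed cases occurs with all cubes inside $I$.*

The proof is in Appendix A. The argument of [6] fails at its Eqs. (B8) and (B11). The Heine–Borel and Vitali theorems select a subfamily from a family already known to cover a set, so they cannot show that a given family covers it.

## 4 Theoretical Analyses of Domain Covering

In Theorem 3.1, the initial coordinates leave a long gap in $I$. In high dimension, such a gap is the only obstruction. A step of bounded Euclidean length moves only boundedly many coordinates by a fixed amount, so it cannot empty a crowded interval.

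**Lemma 4.1** (A Bounded Step Cannot Open a Large Gap). *Let $0<\delta\le\ell$, $x\in I^D$ and $z\in\mathbb R^D$, with $\|z-x\|\le\rho$. If*

$$\gamma(x)<\theta:=\frac{\delta^3}{2\delta^2+8\rho^2}, \tag{4}$$

*then $I\subseteq\bigcup_{i=1}^D B(z_i,\delta)$.*

***Proof.*** Suppose that some $y\in I$ has $|z_i-y|>\delta$ for every $i$. The interval $J=I\cap B(y,\delta/2)$ has length at least $\delta/2$. Let $n$ be the number of indices $i$ with $x_i\in J$. Each such index has $|z_i-x_i|>\delta/2$, so $n\le4\rho^2/\delta^2$. These coordinates cut $J$ into at most $n+1$ pieces. Therefore

$$\gamma(x)\ \ge\ \frac{\delta/2}{n+1}\ \ge\ \frac{\delta/2}{1+4\rho^2/\delta^2}\ =\ \theta,$$

which contradicts (4). ∎

The union in Lemma 4.1 does not change when $z$ is permuted. Taking $x=x_0$ and $z=x_1$ therefore proves covering for a permuted run. The following theorem records this together with its converse.

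**Theorem 4.2** (Exact Criterion for Domain Covering). *Fix $I$, a constant $L>0$, an optimizer satisfying Assumption 2.1, and an initial point $x_0^{(D)}\in I^D$ for each $D\ge2$. The following are equivalent.*

*1) $\gamma(x_0^{(D)})\to0$ as $D\to\infty$.*

*2) For every $\delta>0$ and all sufficiently large $D$, the inclusion*

$$I\subseteq\bigcup_{t=1}^T\bigcup_{i=1}^D B(\hat x_{i,t},\delta_{i,t}) \tag{5}$$

*holds for every $L$-Lipschitz $f$, every permuted run, every $T\ge1$, and all radii with $\min_i\delta_{i,1}\ge\delta$.*

*3) For every $\delta>0$ and all sufficiently large $D$, the following holds with all radii equal to $\delta$. For every $L$-Lipschitz nonsmooth nonconvex $f$ with a unique minimizer $x^*$ in $I^D$, there are a permuted run, a time $T$ and an index $i$ such that $U_T$ meets $B(x_i^*,\delta)$.*

The proof is in Appendix B. Inclusion (5) implies all three conclusions of Theorem 4.3 of [6], whatever the overlap pattern, because the cubes of the global optimum lie in $I$ by definition there. Statement 3) asks only that one cube of the optimum be touched, with the most favorable permutations and unlimited time. Even this forces the gap condition, so that condition cannot be weakened.

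Some control of the first step is also needed. Suppose that $f$ agrees with $\|x-c\mathbf 1\|^2/(2\alpha)$ near $x_0$ and near $c\mathbf 1$, which is possible for any $x_0$ if $L$ may grow with $D$. Then gradient descent jumps to $c\mathbf 1$ and stays there under all permutations.

Most initial points have small gaps, which gives an explicit form of the original conclusion.

**Corollary 4.3** (Covering from a Random Initial Point). *Suppose that Assumption 2.1(a) holds. Let $0<\delta\le\ell$, let $\theta$ be as in (4), and let $N>2\ell/\theta$ be an integer. If $x_0$ is uniform on $I^D$, then with probability at least*

$$1-Ne^{-D/N}, \tag{6}$$

*inclusion (5) holds simultaneously for every $L$-Lipschitz $f$, every permuted run, every $T\ge1$, and all radii with $\min_i\delta_{i,1}\ge\delta$.*

Covering the coordinate range $I$ does not mean approaching the optimum in $I^D$. To see this, consider

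$$f_{y,\delta}(x)=L\min\{2\delta,\ \|x-y\mathbf 1\|_\infty\}, \tag{7}$$

with $y$ the midpoint of $I$ and $\delta<\ell/4$. Space the initial coordinates evenly in $I$, including both endpoints. Every permutation of $x_0$ is at sup-distance $\ell/2>2\delta$ from $y\mathbf 1$, so $f_{y,\delta}$ is constant near it. By Assumption 2.1(b), every output is a permutation of $x_0$. For large $D$, the cubes of radius $\delta$ cover $I$, yet the objective stays at its maximum value forever.

## 5 Conclusion

The covering theorem of [6] is vacuous with unrestricted radii and false with cubes inside the domain. For a fixed Lipschitz constant, its conclusion holds at every prescribed radius in high dimension exactly when the initial coordinates become dense, and one count proves the covering. The permutations play no part in this criterion. We have not examined the experiments of [6], but any benefit they show needs an explanation other than covering.

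## Appendix A

**Theorem 3.1** (Failure of Covering for Every Choice of Permutations).

***Proof.*** Write $\phi(u)=\min\{u^2,|u-6|-1\}$. On $[-3,3]$, this is a minimum of two $6$-Lipschitz functions. For $|u|\ge3$ it equals $|u-6|-1$, because $|u-6|-1\le|u|+5\le u^2$. Hence $\phi$ and $f$ are $6$-Lipschitz.

The minimum of $f$ is $-1$. It is attained only at $6\cdot\mathbf 1$, where $f$ is not differentiable. Since $\phi(u)=u^2$ for $|u|\le3/2$, the origin is a local minimizer of value $0$. Thus $f$ is not convex.

*Part 1).* On $[-1,1]^D$, a gradient step is the map

$$x\mapsto qx,\qquad q=1-2\alpha/D\in(0,1). \tag{A1}$$

This map and all permutations preserve $[-1,1]^D$, so every center $\hat x_{i,t}$ lies in $[-1,1]$. A cube with such a center and radius at most $3$ misses $(4,8]$. If the cube lies in $I$, its left endpoint is at least $-2$, so its radius is indeed at most $3$.

*Part 2).* Starting from $x_0=\mathbf 1$, we have $\hat x_{i,t}=q^t$ for all $i$ and $t$.

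- With $\delta_{i,t}=1$, all cubes contain $0$, so they meet pairwise.
- With $\delta_{i,t}=q^t(1-q)/3$, the cubes at times $s<t$ are disjoint, because $q^s-q^t\ge q^s(1-q)>\delta_{i,s}+\delta_{i,t}$.
- Using the first choice for $i=1$ and the second for $i>1$ gives the mixed case.

All these cubes lie in $[-1,2]\subseteq I$. ∎

## Appendix B

**Theorem 4.2** (Exact Criterion for Domain Covering).

***Proof.*** *1) implies 2).* Decreasing $\delta$ strengthens the claim, so assume $\delta\le\ell$. The number $\theta$ in (4) does not depend on $D$, so $\gamma(x_0^{(D)})<\theta$ for all large $D$. By Assumption 2.1(a) and Lemma 4.1, the cubes of radius $\delta$ around the coordinates of $x_1$ cover $I$. The output $\hat x_1$ has the same coordinates up to order. Hence $I\subseteq U_1\subseteq U_T$.

*2) implies 3).* We have $x_i^*\in I\subseteq U_T$.

*3) implies 1).* Suppose that 1) fails. Then there is $\delta>0$ with $\gamma(x_0^{(D)})\ge6\delta$ for infinitely many $D$. For each such $D$, let $y$ be the midpoint of a largest gap. Then $B(y,3\delta)\subseteq I$, and every initial coordinate is at distance at least $3\delta$ from $y$.

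Take $f=f_{y,\delta}$ as in (7). It is $L$-Lipschitz and has the unique minimizer $y\mathbf 1$. On the segment $(y+s)\mathbf 1$, $|s|\le3\delta$, it equals $L\min\{2\delta,|s|\}$, so it is nonsmooth and nonconvex on $I^D$.

The function $f$ is constant near every permutation of $x_0^{(D)}$. By Assumption 2.1(b) and induction on $t$, every output of every run is therefore a permutation of $x_0^{(D)}$. With all radii equal to $\delta$, each point of $U_T$ is at distance at least $2\delta$ from $y$. Thus $U_T\cap B(y,\delta)=\emptyset$ for every run and every $T$. This happens for infinitely many $D$, so 3) fails. ∎

**Corollary 4.3** (Covering from a Random Initial Point).

***Proof.*** Divide $I$ into $N$ closed cells of equal length. By the union bound, the probability that some cell contains no coordinate of $x_0$ is at most

$$N(1-1/N)^D\le Ne^{-D/N}. \tag{B1}$$

Every open subinterval of $I$ longer than $2\ell/N$ contains a whole cell. So if all cells are occupied, then $\gamma(x_0)\le2\ell/N<\theta$. This event depends only on $x_0$. When it occurs, Lemma 4.1 applies to every first step of length at most $\rho$ and gives $I\subseteq U_1\subseteq U_T$. ∎
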